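# Minimax Filtering Rates, up to Logarithms, for Dynamics with a Bi-Lipschitz Linear Latent Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent autoencoder filters learn coordinates in which nonlinear dynamics become linear and stable. We determine, up to logarithmic factors, the worst-case accuracy that any filter can reach when such coordinates exist. Let a map of the unit ball of $\mathbb R^n$, $n\ge2$, be bi-Lipschitz conjugate, with a fixed constant $\kappa>1$, to a matrix of norm at most one. The map is learned from $N$ uniformly sampled pairs, and $K$ states of a deterministic orbit are observed in Gaussian noise of fixed variance. We prove that the minimax time-averaged squared error is
$$K^{-1}+\min\{\varepsilon_N^{2/3},\,K^{-2/(\lfloor n/2\rfloor+3)}\}.$$
Here $\varepsilon_N^2$ is the one-step regression rate, equal to $N^{-2/n}$ for exact pairs and $N^{-2/(n+2)}$ for pairs with unit Gaussian noise. The same cube root appears when the map is known, acts on $\mathbb R^n$, and is perturbed by Gaussian process noise of small variance $q^2$. The worst-case long-time error of the Bayes filter is then $q^{2/3}$ up to logarithms, against $O(q)$ for linear contractions.

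**Key words.** data assimilation, latent space, minimax lower bounds, noise-induced drift

**MSC codes.** 62M20, 62C20, 93E11, 37M10

## 1. Introduction

Data assimilation estimates the state of a dynamical system by combining a forecast model with noisy observations. The model lets a filter average many observations, so that its error can fall far below the noise level. When the model is itself learned from data, one would like to know how much of this gain survives.

Sanz-Alonso and Waniorek [12] prove long-time accuracy of ensemble Kalman filters with surrogate models for a large class of partially observed chaotic systems. Their bound is proportional to the observation noise plus the surrogate error. Li and Sanz-Alonso [8] give sufficient training sample sizes for continuous assimilation with surrogates. Below the noise level, Lalley and Nobel [6] study when deterministic orbits can be denoised, and McGoff and Nobel [10] prove consistency, without rates, for fitting model families of zero entropy.

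Tong, Wang and Yan [15] propose the latent autoencoder ensemble Kalman filter (LAE-EnKF). Their analysis assumes that a bi-Lipschitz chart conjugates the dynamics to an $n\times n$ matrix of norm at most one. They bound the one-step population loss by a multiple of
$$N^{-2/(n+2)}\log^4N+\mathbb E|w|^2, \tag{1.1}$$
where $w$ is the perturbation of the dynamics. They do not bound the filtering error. One could hope that (1.1) carries over to the filter, because errors in a chart do not accumulate under iteration and the matrix has finitely many entries.

We show that it does not, for any algorithm. In the worst case each of the two sources of error in (1.1) reaches the filter through a cube root.

- **Learning error.** Theorem 2 gives the minimax error for fully observed deterministic orbits in a ball, for all $N$ and $K$, up to logarithms. On a polynomially long range of horizons it equals the cube root of the one-step rate.
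- **Process noise.** Theorem 3 shows that the exact Bayes filter of a known, exactly linearizable map can be polynomially less accurate than a Kalman filter, in the long-time limit. The example depends on the noise level.

Both lower bounds hold for bi-Lipschitz constants arbitrarily close to one. We know of no earlier filtering lower bound for this class beyond the parametric and linear ones.

The exponent $2/3$ is that of Lipschitz regression in one variable [13], and our upper bounds use standard tools [7, 17, 18]. The main work is in the lower bounds. The first builds parity secret sharing into the chart. It borrows Barrington's idea of computing with commutators one bit at a time [3], the infinite product of Anderson and Mather [1, 9], and fragmentation of maps near the identity [2]. The second combines a ratchet effect [11] with noisy passage near an equilibrium [14].

Section 2 sets up the problem, and Section 3 explains the two constructions. Section 4 states the theorems, Section 5 concludes, and the appendices contain the proofs.

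## 2. Data Assimilation

Fix $n\ge2$, $\kappa>1$ and $\sigma>0$. Constants $c,C>0$ depend only on these and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $B(v,r)$ for an open ball, $B_r=B(0,r)$, and $\mathcal M$ for the closed unit ball of $\mathbb R^n$.

### 2.1. Problem formulation

For $\mathcal X=\mathcal M$ or $\mathbb R^n$, let $\mathcal F(\mathcal X)$ consist of the maps $F:\mathcal X\to\mathcal X$ for which some $\varphi:\mathcal X\to\mathbb R^n$ and some matrix $A$ satisfy
$$\varphi\circ F=A\varphi,\qquad \|A\|_2\le1,\qquad \kappa^{-1}|x-x'|\le|\varphi(x)-\varphi(x')|\le\kappa|x-x'|. \tag{2.1}$$
All iterates of such an $F$ are $\kappa^2$-Lipschitz. On $\mathcal M$, the map $F$ has a fixed point by Brouwer's theorem. Subtracting its image from $\varphi$, we may assume $|\varphi|\le2\kappa$. Thus (2.1) is Assumption 1 of [15] for a flat ball.

The signal $x_k$ is observed through
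$$y_k=x_k+\sigma\eta_k,\qquad k\ge1, \tag{2.2}$$
where the $\eta_k$ are standard Gaussian vectors, independent of each other and of everything else. A *filter* is any sequence of estimates $\widehat x_k$ that are measurable functions of $y_1,\dots,y_k$ and the training data.

### 2.2. A delay-window filter

The observation encoder in the experiments of [15] reads $L$ consecutive observations. The following discretized variational estimator [7] does the same. Given a model $\widehat F\in\mathcal F(\mathcal X)$, put $v(\xi)=(\xi,\widehat F\xi,\dots,\widehat F^{L-1}\xi)$. Let $\widehat\xi$ minimize $|(y_1,\dots,y_L)-v(\xi)|$ over a maximal $1/L$-separated set $\Xi\subset\mathcal X$, and set $\widehat x_L=\widehat F^{L-1}\widehat\xi$.

**Proposition 1.** *For all $x_1,\dots,x_L\in\mathcal X$,*
$$\mathbb E|\widehat x_L-x_L|^2\le C\Big(\frac{\log(2L)}L+L\sum_{k<L}|x_{k+1}-\widehat F(x_k)|^2\Big).$$

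The proof is in Appendix A. If the one-step squared error is $\varepsilon^2$, the window $L\approx\varepsilon^{-2/3}$ gives error about $\varepsilon^{2/3}$. The proof uses only the Lipschitz bound on the iterates. The question is whether exact linearity in the latent space allows more.

## 3. Latent-Space Constructions

This section is an informal guide to the lower bounds.

### 3.1. A drift hidden from the training pairs

Suppose that the chart bends orbits sideways by $a$ over $a^{-2}$ steps. The observations cannot detect the bend. It changes $F$ by only $a^3$ per step, but it does so coherently across a large region, so averaging the training pairs can reveal it.

We therefore assemble the bend from many small moves. Each move is controlled by its own $m$ bits and takes place exactly when their sum is odd. An orbit reads these bits one after another, while a training pair reads at most one. If the sample misses a single bit, it learns nothing about the parity. With $m$ logarithmic, the bent and unbent systems produce nearly the same training data. All auxiliary motion cancels exactly, which keeps the chart bi-Lipschitz.

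### 3.2. A drift created by process noise

In the second construction $A$ is a reflection, so $F\circ F$ is the identity. The map pushes one coordinate along a vector field, by an amount that depends on a fine phase in another coordinate. Without noise, consecutive pushes cancel. Noise refreshes the phase and leaves a drift of order $q$. We choose a vector field with narrow bottlenecks, spaced $q^{1/3}$ apart. The exit time from each bottleneck is random, and the filter learns it too late.

## 4. Theoretical Analysis

We first isolate the learning error.

**Assumption 1.** The unknown map lies in $\mathcal F(\mathcal M)$. The training data are $N$ independent pairs $(\xi_i,F(\xi_i)+qw_i)$, where $\xi_i$ is uniform on $\mathcal M$, $w_i$ is an independent standard Gaussian vector, and $q\in[0,1]$. The signal is $x_k=F^k(x_0)$, with $x_0$ uniform on $\mathcal M$ and independent of the pairs.

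Here the signal is deterministic, like the latent forecast in [15], and $q$ perturbs only the training targets. Put
$$\varepsilon_N=\max\{N^{-1/n},(q^2/N)^{1/(n+2)}\},\qquad d=\lfloor n/2\rfloor+1,$$
$$\mathcal R(N,K)=\inf_{\text{filters}}\ \sup_{F\in\mathcal F(\mathcal M)}\frac1K\sum_{k=1}^K\mathbb E|\widehat x_k-x_k|^2 .$$

**Theorem 2.** *Under Assumption 1 and (2.2), for all $N,K\ge2$,*
$$\frac{c\,r_{N,K}}{\log^{2n}K}\le\mathcal R(N,K)\le C\,r_{N,K}\log^2K,\qquad r_{N,K}=\frac1K+\min\{\varepsilon_N^{2/3},K^{-2/(d+2)}\}.$$

Appendix B contains the proof. Up to logarithms there are three regimes.

| Horizon | Error | Interpretation |
|---|---|---|
| $K\le\varepsilon_N^{-2/3}$ | $K^{-1}$ | as accurate as with $F$ known |
| $\varepsilon_N^{-2/3}\le K\le\varepsilon_N^{-(d+2)/3}$ | $\varepsilon_N^{2/3}$ | more observations do not help |
| $K\ge\varepsilon_N^{-(d+2)/3}$ | $K^{-2/(d+2)}$ | the training pairs do not help |

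For example, take $n=2$ and exact pairs. The one-step squared error is about $N^{-1}$, but the filtering error stays near $N^{-1/3}$ for $N^{1/3}\le K\le N^{2/3}$.

Since $2/(3n)<2/(n+2)$, no filter satisfies a uniform bound of order $K^{-1}+N^{-2/(n+2)}$ up to logarithms, even with exact pairs. In the middle regime the delay-window filter is optimal up to logarithms.

We next isolate the process noise. Gaussian perturbations leave every compact set, so we work on $\mathbb R^n$.

**Assumption 2.** The map $F\in\mathcal F(\mathbb R^n)$ is known, $x_0=0$, and $x_{k+1}=F(x_k)+qw_{k+1}$ with independent standard Gaussian vectors $w_k$.

Let $\mathcal B_k=\mathbb E|x_k-\mathbb E[x_k\mid y_1,\dots,y_k]|^2$ be the Bayes error.

**Theorem 3.** *Under Assumption 2 and (2.2), there is $q_0=q_0(n,\kappa,\sigma)>0$ such that the following hold for $0<q\le q_0$.*

1. *Every $F$ satisfies $\limsup_k\mathcal B_k\le Cq^{2/3}\log(1/q)$.*
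2. *Some $F$, depending on $q$ and with $A=\operatorname{diag}(-1,1,\dots,1)$, satisfies*
$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathcal B_k\ge\frac{c\,q^{2/3}}{\log(1/q)}.$$

Appendix C contains the proof. For comparison, if $F=A$ with $\|A\|_2\le1$, the Kalman covariance stays below $\sigma qI$, because $((\sigma q+q^2)^{-1}+\sigma^{-2})^{-1}\le\sigma q$. In that case $\mathcal B_k\le n\sigma q$. An exact and nearly isometric linearization therefore does not guarantee Kalman accuracy.

## 5. Conclusion

For dynamics that are linear in a bi-Lipschitz chart, we have found the worst-case cost to the filter of learning error and of process noise, up to logarithms. The two effects were treated separately, with full observations and, for learning, uniformly sampled inputs. Both examples use charts that oscillate on fine scales. The rates under uniform bounds on higher derivatives of the chart remain open, as do the exact logarithmic factors.

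## Appendix A. Proof of Proposition 1

Choose $\xi^*\in\Xi$ within $1/L$ of $x_1$. By telescoping,
$$|\widehat F^{j-1}\xi^*-x_j|\le E:=\kappa^2\Big(L^{-1}+\sum_{k<L}|x_{k+1}-\widehat F(x_k)|\Big),\qquad j\le L.$$
Let $D(\xi)=|v(\xi)-v(\xi^*)|\ge|\xi-\xi^*|$. If $\widehat\xi=\xi$, then
$$D(\xi)^2\le2\sqrt L\,E\,D(\xi)+2\sigma\langle\eta,v(\xi)-v(\xi^*)\rangle .$$
When $D(\xi)\ge4\sqrt LE$, this has probability at most $e^{-D(\xi)^2/32\sigma^2}$. Hence, for $t\ge4\sqrt LE$,
$$\mathbb P(D(\widehat\xi)\ge t)\le e^{-t^2/64\sigma^2}\sum_{\xi\in\Xi}e^{-|\xi-\xi^*|^2/64\sigma^2}\le CL^ne^{-t^2/64\sigma^2}.$$
Thus $\mathbb ED(\widehat\xi)^2\le16LE^2+C\log(2L)$. The last block of $v(\widehat\xi)-v(\xi^*)$ is at most $\kappa^2$ times any other block in norm. Therefore $|\widehat x_L-x_L|\le\kappa^2D(\widehat\xi)/\sqrt L+E$, and Cauchy–Schwarz finishes the proof. ∎

## Appendix B. Proof of Theorem 2

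### B.1. The upper bound

**Lemma 4.** *If $\|A\|_2\le1$, $|z|\le2\kappa$ and $0<a\le1$, then $\{A^kz:k\ge0\}$ is covered by $Ca^{-d}$ sets of diameter at most $Ca$.*

*Proof.* Let $\lambda_j$ be the distinct nonzero eigenvalues with $\operatorname{Im}\lambda_j\ge0$. By the Jordan form, there are $\mathbb C^n$-valued polynomials $p_j$ of degree less than $n$ such that, for $k\ge n$, the point $A^kz$ lies in
$$Y=\Big\{\sum_j|\lambda_j|^t\operatorname{Re}(\zeta_jp_j(t)):\ t\in\mathbb R,\ |\zeta_j|=1,\ \zeta_j=\pm1\text{ if }\lambda_j\in\mathbb R\Big\}.$$
The set $Y$ is a smooth image of a manifold of dimension at most $d$.

The intersections of these sets with affine subspaces form a definable family in the real exponential field, which is o-minimal [16]. Members of a definable family in an o-minimal structure have a uniformly bounded number of connected components [5, Chapter 3].

We now count cubes as in [18]. A generic translate of the grid of mesh $a$ has no plane of codimension greater than $d$ that meets $Y$. For each closed cube meeting $Y$, take a face of least dimension that meets $Y$, possibly the cube itself. Since $Y$ misses the relative boundary of this face, its relative interior contains a whole component of the intersection of $Y$ with its affine span. Each component is charged by at most $2^n$ cubes. Only $Ca^{-d}$ grid planes of codimension at most $d$ meet $B_{2\kappa+2\sqrt n}$. So $Ca^{-d}$ cubes cover $Y\cap\overline B_{2\kappa}$. Add $n$ cubes for the initial points. ∎

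**A filter that ignores the pairs.** Let $a=K^{-1/(d+2)}$. Take an $(a/K)$-net of the pairs $(A,z)$ in Lemma 4. For each net point, the lemma partitions $\{1,\dots,K\}$ into $Ca^{-d}$ classes. Every signal $x_k=\varphi^{-1}(A^kz)$ varies by at most $Ca$ on each class of a nearby net point.

Let $\mathcal V$ consist of the sequences that take values in an $a$-net of $\mathcal M$ and are constant on the classes of one of these partitions. Then $\log|\mathcal V|\le Ca^{-d}\log K$, and $\mathcal V$ approximates every signal uniformly within $Ca$.

Following [17], let $Q$ be the uniform mixture of the observation laws of the sequences in $\mathcal V$. Let $Q_k$ be its conditional law for $y_k$ given the past. For each signal $x$, with observation law $P_x$, the chain rule gives
$$\sum_k\mathbb E\,\mathrm{KL}\big(\mathcal N(x_k,\sigma^2I)\,\|\,Q_k\big)=\mathrm{KL}(P_x\|Q)\le\log|\mathcal V|+CKa^2.$$
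Choose $\widehat x_k\in\mathcal M$ to minimize $\mathrm{TV}(\mathcal N(\widehat x_k,\sigma^2I),Q_k)$. Since $\mathcal M$ is bounded, the triangle inequality gives $|\widehat x_k-x_k|\le C\,\mathrm{TV}(\mathcal N(x_k,\sigma^2I),Q_k)$. Pinsker's inequality yields
$$\mathcal R(N,K)\le CK^{-2/(d+2)}\log K. \tag{B.1}$$

**A filter that uses the pairs.** There is an estimator $\widehat F\in\mathcal F(\mathcal M)$ with
$$\mathbb E\|\widehat F-F\|_\infty^2\le C\varepsilon_N^2\log(e/\varepsilon_N). \tag{B.2}$$
To see this, let $r=C_0\varepsilon_N\log^{1/2}(e/\varepsilon_N)$ with $C_0$ large. We may assume $r\le1$. Partition $\mathcal M$ into cells of diameter at most $r$ and volume at least $cr^n$. By Chernoff's bound, every cell holds at least $cNr^n$ inputs, except with probability $C\varepsilon_N^2$. On that event, cellwise averaging has expected squared uniform error at most $Cr^2+Cq^2\log(e/r)/(Nr^n)\le Cr^2$. Taking a nearest element of $\mathcal F(\mathcal M)$, up to $\varepsilon_N$, gives (B.2).

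Put $\bar\varepsilon=\max\{\varepsilon_N,K^{-3/2}\}$. The right side of (B.2) is at most $C\bar\varepsilon^2\log K$. At time $k$, apply Proposition 1 to the last $\min\{k,\lceil\bar\varepsilon^{-2/3}\rceil\}$ observations. Averaging over $k$ gives $\mathcal R(N,K)\le C(K^{-1}+\varepsilon_N^{2/3})\log^2K$. Together with (B.1), this proves the upper bound.

### B.2. Two lemmas on homeomorphisms

Write $[f]=\operatorname{Lip}(f-\mathrm{id})$. If $[f]<1$, then $f$ is a homeomorphism and $[f^{-1}]\le[f]/(1-[f])$. Also $1+[fg]\le(1+[f])(1+[g])$, where products denote composition. For a product of maps with disjoint supports, $[\,\cdot\,]$ is at most the supremum over the factors.

Let $\chi(r)=\min\{1,(2-r)_+\}$. Fix $\alpha\in(0,1/100]$, to be chosen in terms of $n$ and $\kappa$. Put $R=18/\alpha+2$ and $R_m=4Rm/\alpha$. All maps in this subsection act on $\mathbb R^{n-1}$.

**Lemma 5 (a parity switch).** *Let $f$ be supported in $B_1$ with $[f]\le\alpha$. There is a word of $4m+4$ maps, depending on bits $t_1,\dots,t_m\in\{0,1\}$, whose product is $f$ if $\sum t_i$ is odd and the identity otherwise. Moreover:*

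- *each letter is supported in $B_{2R_m}$ and moves points by at most $2R$;*
- *each letter and its inverse have $[\,\cdot\,]\le2\alpha$;*
- *each letter depends on at most one bit, and each bit enters four letters;*
- *each partial product is a composition of at most eight maps with $[\,\cdot\,]\le2\alpha$.*

*Proof.* Choose a point $o$ with $|o|=6/\alpha$, and set
$$h(u)=u-\frac\alpha3\,\chi\Big(\frac{|u-o|}{|o|+1}\Big)(u-o).$$
Then $[h]\le\alpha$ and $h$ is supported in $B_R$. On $B(o,|o|+1)$ it is a homothety of ratio $1-\alpha/3$. Since $(1-\alpha/3)(|o|+1)\le|o|-1$, the balls $h^i(B_1)$, $i\ge0$, are disjoint. Hence $f_\infty=\prod_{i\ge0}h^ifh^{-i}$ is supported in $B_R$, has $[f_\infty]\le\alpha$, and satisfies
$$f_\infty\,hf_\infty^{-1}h^{-1}=f. \tag{B.3}$$

Let $H$ act as a translated copy of $h$ on $B(2Rje_1,R)$ for each odd $j\in[1,m]$, and as the identity elsewhere. Let $g$ be the time-one map of the vector field $2R\chi(|u|/R_m)e_1$. For $0\le j\le m$ we have $[g^{\pm j}]\le e^{\alpha/2}-1\le\alpha$, and $g^j(u)=u+2Rje_1$ on $B_R$.

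Take $j=\sum t_i$. On $B_R$, the map $\Gamma=g^{-j}Hg^j$ equals $h$ if $j$ is odd and the identity if $j$ is even. Since $f_\infty$ is supported in $B_R$, the conjugate $\Gamma f_\infty^{-1}\Gamma^{-1}$ depends only on this restriction. By (B.3), the product
$$f_\infty\;g^{-j}Hg^j\;f_\infty^{-1}\;g^{-j}H^{-1}g^j$$
has the required value. Expanding each $g^{\pm j}$ as $g^{\pm t_1}\cdots g^{\pm t_m}$ gives the word. ∎

**Lemma 6 (a large displacement from small switches).** *There is a constant $\gamma>0$ such that, for every $m\ge1$, some integer $W\in[m,Cm^n]$ has the following property. For each integer $J\ge C$, put $M=JW$. There are maps $f_1,\dots,f_{2M}$, supported in $B_{3M}$ and depending on at most $CM^n$ disjoint blocks of $m$ bits, such that:*

*(a) Each $f_i$ has $[f_i]\le2\alpha$ and moves points by at most $2R$. Of any two consecutive maps, one is the identity for all values of the bits.*

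*(b) Each $f_i$ is a product of factors supported in disjoint balls of radius $2R_m$, and these balls do not depend on the bits. Each factor depends on at most one bit. Each bit enters at most eight factors in all.*

*(c) If every block has the same parity $b\in\{0,1\}$, then $G_i=f_i\cdots f_1$ satisfies $G_{2M}=\mathrm{id}$, $[G_i]\le20\alpha$, and*
$$\Big|G_i(u)-u-b\gamma\,\frac{\min\{i,2M-i\}}W\,\chi(|u|/M)\,e_1\Big|\le Cm. \tag{B.4}$$

*Proof.* Take a Lipschitz partition of unity $\{\pi_v\}$ formed by translates along a cubic lattice, with $\pi_v$ supported in $B(v,1/2)$. Colour the lattice with $P\le Cm^{n-1}$ colours so that points of equal colour are at least $8R_m$ apart. Put $W=2P(4m+4)$. For $0\le j<J$ and $0\le l\le P$, define
$$\Psi_{j,l}(u)=u+\gamma\chi(|u|/M)\Big(j+\sum_{\operatorname{colour}(v)\le l}\pi_v(u)\Big)e_1 .$$
Then $\Psi_{0,0}=\mathrm{id}$ and $\Psi_{j,P}=\Psi_{j+1,0}$. For small $\gamma$, all these maps have $[\Psi_{j,l}]\le\alpha$.

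Let $\Psi=\Psi_{j,l-1}$. The map $\Psi_{j,l}\Psi^{-1}$ is the product, over $v$ of colour $l$ with $|v|\le2M+1$, of the maps
$$\mathrm{id}+\gamma\big((\chi(|\cdot|/M)\pi_v)\circ\Psi^{-1}\big)e_1 .$$
Each is supported in $B(\Psi(v),1)$ and has $[\,\cdot\,]\le\alpha$ if $\gamma$ is small. The balls $B(\Psi(v),2R_m)$ are disjoint, and they lie in $B_{3M}$ when $J\ge C$. Replace each map by a translated switch with a new block of bits, and run these switches in parallel.

Do this for all $(j,l)$ in order, inserting an identity after every letter. This defines $f_1,\dots,f_M$ and uses at most $CJM^{n-1}$ blocks. Set $f_{M+i}=f_{M+1-i}^{-1}$, so that $G_{2M-i}=G_i$. Properties (a) and (b) follow from Lemma 5.

For (c), let $i\le M$. The completed stages compose to the current $\Psi_{j,l}$ if $b=1$, and to the identity if $b=0$. The unfinished stage moves points by at most $4R_m$, which gives (B.4). Finally, $[G_i]\le(1+2\alpha)^9-1\le20\alpha$. ∎

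### B.3. The lower bound

We prove that, for a small constant $\rho_0$,
$$\mathcal R(N,K)\ge\frac{c\rho^2}{\log^{2n}(1/\rho)}\qquad\text{whenever }0<\rho\le\min\{\rho_0,\varepsilon_N^{1/3},K^{-1/(d+2)}\}. \tag{B.5}$$
This suffices. Taking $F=\mathrm{id}$ and keeping only the term $k=1$ gives $\mathcal R(N,K)\ge c/K$. If the minimum in $r_{N,K}$ exceeds $1/K$, then the largest admissible $\rho$ has $\rho^2\ge c\,r_{N,K}$ and $\log(1/\rho)\le C\log K$.

**Step 1: parameters.** With $W$ from Lemma 6, set
$$m=\lceil3n\log_2(1/\rho)\rceil,\quad\delta=\frac{\rho^3}m,\quad J=\Big\lfloor\frac\rho{\delta W}\Big\rfloor,\quad M=JW,\quad\ell=M\delta,\quad a=J\delta .$$
For small $\rho_0$, both $m$ and $J/m$ are as large as we wish. Also $\rho/2\le\ell\le\rho$ and $a=\ell/W$. It is enough to prove $\mathcal R(N,K)\ge ca^2$.

**Step 2: the latent matrix.** Write $\mathbb R^n$ as $\mathbb C^{d-1}$, with one extra real coordinate if $n$ is odd. Let $\vartheta=2^{1/(d-1)}$. Let $\Omega$ multiply the $j$th complex coordinate by $2\pi\mathrm i\,\vartheta^{j-1}$ and annihilate the extra coordinate. Put
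$$\nu=\min\{1,(K\delta)^{-1}\},\qquad X=\Omega-\nu I,\qquad A=e^{\delta X}.$$
For $k\le K$, the matrix $A^k$ is a rotation times a scalar in $[1/e,1]$.

Fix a closed ball $U\subset B_{1/e}$ on which no complex coordinate vanishes. For $z^*\in U$, identify $\mathbb R^{n-1}$ isometrically with $(Xz^*)^\perp$ and set $\Theta(s,u)=e^{sX}(z^*+u)$. Then
$$A\Theta(s,u)=\Theta(s+\delta,u).$$
The norm of $X$ is bounded, and $|Xz^*|\ge|\Omega z^*|$ is bounded below. So $\Theta$ is a diffeomorphism near $0$. The size of this neighbourhood and the $C^2$ bounds on $\Theta^{\pm1}$ depend only on $n$.

Choose at least $c\ell^{-n}$ centres $z^*$ whose *boxes* $\Theta(\{|s|\le2\ell,\ |u|\le\ell\})$ are disjoint and lie in $U$. The *core* of a box is $\Theta(\{|s|\le\ell/2,\ |u|\le\alpha\ell/R\})$. The cores have total volume at least $c$.

We claim that, for every $z_0$ and every box,
$$\#\{k\le K:A^kz_0\text{ lies in the box}\}\le C(\ell/\delta+K\ell^d)\le Cm\rho^{-2}. \tag{B.6}$$
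Suppose two visits are $t/\delta$ steps apart. Comparing complex coordinates gives $\nu t\le C\ell$ and $\operatorname{dist}(t\vartheta^j,\mathbb Z)\le C\ell$ for $0\le j\le d-2$. Let $i$ be the integer nearest to $t$. If $i=0$, then $t\le C\ell$.

If $i\ge1$, then $t\ge c\ell^{2-d}$. This is immediate for $d=2$. For $d\ge3$, the numbers $1,\vartheta,\dots,\vartheta^{d-2}$ form a basis of a real number field. Perron's theorem [4, Chapter V] then gives $\max_j\operatorname{dist}(i\vartheta^j,\mathbb Z)\ge ci^{-1/(d-2)}$, and the left side is at most $C\ell$.

Thus the visits fall into at most $C(1+\ell^{d-1}/\nu)$ clusters of at most $C\ell/\delta$ steps each. Since $1/\nu\le1+K\delta$, (B.6) follows.

**Step 3: a random chart.** Independently for each box, draw a fair bit $b$. Then draw the blocks of Lemma 6 independently and uniformly among those of parity $b$. Interpolate by $G_{i+t}=(1-t)G_i+tG_{i+1}$ for $t\in[0,1]$, and put $G_\theta=\mathrm{id}$ outside $[0,2M]$. With $\delta'=\alpha\delta/R$, define
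$$\Phi(s,u)=\big(s,\ \delta'G_{M+s/\delta}(u/\delta')\big).$$
By Lemma 6, $\Phi$ is supported in $\{|s|\le\ell,|u|\le\ell\}$, $[\Phi]\le22\alpha$, and $\|\Phi-\mathrm{id}\|_\infty\le Ca$.

Let $\phi=\Theta\Phi\Theta^{-1}$ on each box, and let $\phi$ be the identity elsewhere. The chain rule gives $[\phi]\le C_n\alpha+Ca$, where $C_n$ depends only on $n$. Choose $\alpha$, and then $\rho_0$, so that $\phi$ is $\kappa$-bi-Lipschitz. Then $F=\phi A\phi^{-1}\in\mathcal F(\mathcal M)$.

For $z$ in a core, (B.4) shows that the possible values of $\phi(z)$ under $b=0$ and under $b=1$ are at distance at least
$$c\delta'(\gamma J/2-Cm)\ge ca. \tag{B.7}$$

**Step 4: the pairs do not reveal $b$.** Outside the boxes, $F=A$. Inside a box, write $M+s/\delta=i+t$ with $i\in\mathbb Z$ and $t\in[0,1)$. Write $f^{(t)}=(1-t)\mathrm{id}+tf$, and let $f_i=\mathrm{id}$ for $i\notin[1,2M]$. Then $F$ advances $s$ by $\delta$ and acts on $u/\delta'$ by
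$$G_{i+1+t}\,G_{i+t}^{-1}=f_{i+2}^{(t)}\,f_{i+1}\,\big(f_{i+1}^{(t)}\big)^{-1}.$$
By Lemma 6(a,b), there are therefore fixed disjoint sets $E_\beta$, one for each bit $\beta$ of each block, of volume at most $Cm^{n-1}\delta^n$. On $E_\beta$, the value of $F$ depends on that bit alone and changes by at most $C\delta$ when it flips. Elsewhere it depends on no bit.

Fix a box and the bits of all other boxes. Condition on the training inputs, and let $N_\beta$ count those in $E_\beta$. Let $P_{\beta,0}$ and $P_{\beta,1}$ be the two possible laws of their targets. Then
$$\mathrm{TV}(P_{\beta,0},P_{\beta,1})^2\le CN_\beta\min\{1,\delta^2/q^2\},$$
where the minimum is $1$ if $q=0$. For one block, the even and odd mixtures differ by $2^{1-m}\bigotimes_\beta(P_{\beta,0}-P_{\beta,1})$. Their total variation distance is therefore exactly $\prod_\beta\mathrm{TV}(P_{\beta,0},P_{\beta,1})$.

Multinomial counts satisfy $\mathbb E\prod N_\beta\le\prod\mathbb EN_\beta$. By Cauchy–Schwarz, the expected distance for one block is at most
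$$\big(CNm^{n-1}\delta^n\min\{1,\delta^2/q^2\}\big)^{m/2}\le(C/m)^{m/2}\le2^{-m}\le\rho^{3n}.$$
Here we used $\delta\le\varepsilon_N/m$ and $N\varepsilon_N^n\min\{1,\varepsilon_N^2/q^2\}=1$.

Given $b$ and the inputs, different blocks produce independent data. There are at most $CM^n\le C(m/\rho^2)^n$ blocks in the box. So the laws of the whole training sample under $b=0$ and $b=1$ are within $C(m\rho)^n\le1/4$ in total variation.

**Step 5: the observations do not reveal $b$.** Draw $z_0$ uniformly from $\mathcal M$, independently of the bits. Put $z_k=A^kz_0$ and $x_k=\phi(z_k)$. Given $F$, the law of $x_0$ is at most $\kappa^n$ times the uniform law. Hence $\mathcal R(N,K)$ is at least $\kappa^{-n}$ times the Bayes risk of this experiment.

Condition on $z_0$, fix a box, and condition on the bits of the other boxes. Let $Q$ be the observation law obtained by replacing $\phi$ with the identity on this box. For every choice of its bits, (B.6) shows that the true observation law is within
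$$Ca\sqrt{m\rho^{-2}}\le C\sqrt m/W\le1/8$$
of $Q$ in total variation. The pairs and the observations are independent given the bits. With Step 4, their joint laws under $b=0$ and $b=1$ are therefore within $1/2$.

Every test for $b$ thus errs with probability at least $1/4$. If $z_k$ lies in the core of this box, (B.7) forces a conditional mean squared error of at least $ca^2$ at time $k$. Finally, $z_k$ is uniform on a ball of radius in $[1/e,1]$, so it lies in some core with probability at least $c$. This proves (B.5) and Theorem 2. ∎

## Appendix C. Proof of Theorem 3

For part 1, condition on the signal and apply Proposition 1 with $\widehat F=F$ to the last $\lceil q^{-2/3}\rceil$ observations.

For part 2 we take $n=2$. In higher dimensions, let $\varphi$ and $F$ fix the remaining coordinates, which are then independent of the first two.

**Step 1: the phase.** For a small constant $\alpha>0$, let
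$$\psi(t)=t+\alpha\cos t,\qquad F_0(t)=\psi^{-1}(-\psi(t)),\qquad\omega(t)=2\alpha\sin\psi(t).$$
Then $\int_0^{2\pi}\omega=2\alpha\int_0^{2\pi}\cos t\,\sin(\alpha\cos t)\,dt>0$.

Consider the chain $t_{k+1}=F_0(t_k)+\Lambda w'_{k+1}$ modulo $2\pi$, with independent standard Gaussian $w'_k$. For a large constant $\Lambda$, its transition densities are uniformly close to the uniform density. So it is uniformly ergodic, and the stationary mean $\bar\omega$ of $\omega$ is positive. Put
$$p=q/\Lambda,\qquad a=q^{1/3},\qquad T=\frac a{p\bar\omega},\qquad\gamma=q/a,\qquad\beta=4\gamma\sqrt T .$$
Then $a^2T$ and $\gamma T$ are constants, and $\beta$ is a constant multiple of $T^{-1/2}$.

Let $\Delta_k=\omega(t_k)/(\bar\omega T)$ and $\tau_j=\sum_{k<j}\Delta_k$. The Poisson equation of the chain has a bounded solution. Hence $T\tau_j-j$ is a martingale with bounded increments plus a bounded term. For every starting phase,
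$$\mathbb E\max_{i\le j}|\tau_i-i/T|^2\le Cj/T^2. \tag{C.1}$$

**Step 2: the map.** Let $\Psi^s$ be the flow of $\dot u=b(u)$, where $b(u)=\operatorname{dist}(u,\mathbb Z)+\beta$. Define
$$\varphi(pt,au)=\big(p\psi(t),\ a\Psi^{p\omega(t)/(2a)}(u)\big).$$
For small $q$, the function $b$ is $1$-Lipschitz and at most $1$, and $p\le a$. Thus $[\varphi]\le5\alpha$, and $\varphi$ is a $\kappa$-bi-Lipschitz bijection for small $\alpha$.

Let $A=\operatorname{diag}(-1,1)$ and $F=\varphi^{-1}A\varphi$. Since $\omega\circ F_0=-\omega$,
$$F(pt,au)=\big(pF_0(t),\ a\Psi^{p\omega(t)/a}(u)\big).$$
Writing $x_k=(pt_k,au_k)$, we recover the chain of Step 1, together with
$$u_{k+1}=\Psi^{\Delta_k}(u_k)+\gamma w_{k+1}.$$
Here the scalar Gaussian variables $w_k$ are independent of the whole phase sequence.

**Step 3: bottlenecks are visited often.** Let $I=\mathbb Z+[\beta,4\beta]$. We show that
$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb P(u_k\in I)\ge\frac c{\log T}. \tag{C.2}$$
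The function $V(u)=\int_0^udv/b(v)$ satisfies $V(\Psi^su)=V(u)+s$, and $V'$ is $\beta^{-2}$-Lipschitz. Hence
$$\mathbb EV(u_{k+1})\ge\mathbb EV(u_k)+\mathbb E\Delta_k-\frac{\gamma^2}{2\beta^2},\qquad\frac{\gamma^2}{2\beta^2}=\frac1{32T}.$$
Also $|V(u)-V(1)u|\le V(1)\le C\log T$. With (C.1), this gives $\liminf\mathbb Eu_K/K\ge c/(T\log T)$.

Choose a nondecreasing $C^2$ function $f$ with $f(0)=0$ and $f(u+1)=f(u)+1$. Require that $f'$ be supported in $\mathbb Z+[2\beta,3\beta]$, with $f'\le C/\beta$ and $|f''|\le C/\beta^2$.

If $u_k\in I$, the flow moves it by at most $C\beta/T$. Taylor's formula bounds the expected increment of $f$ by $C/T+C\gamma^2/\beta^2\le C/T$. If $u_k\notin I$, the flow keeps it at distance at least $\beta/2$ from the support of $f'$. Then $f$ changes only if $|w_{k+1}|\ge2\sqrt T$, and by at most $1+\gamma|w_{k+1}|$. Therefore
$$\mathbb Ef(u_{k+1})-\mathbb Ef(u_k)\le\frac CT\,\mathbb P(u_k\in I)+Ce^{-cT}.$$
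Summing over $k$ and using $|f(u)-u|\le1$ proves (C.2) for small $q$.

**Step 4: the exit is unpredictable.** Let $k_0=\lfloor T\log(1/(16\beta))\rfloor$, which exceeds $T$ for small $q$. We claim that, for every $i$,
$$\mathcal B_{i+k_0}\ge ca^2\,\mathbb P(u_i\in I). \tag{C.3}$$
Reveal to the filter all states up to time $i$ and the whole phase sequence. On the event $u_i\in I$, shift time and subtract an integer, so that $i=0$ and $u_0\in[\beta,4\beta]$. By (C.1), with probability at least $1/2$ we have $|\tau_j-j/T|\le1/4$ for all $j\le k_0$. Condition on such a phase sequence.

Define the Gaussian process
$$v_j=e^{\tau_j}(u_0+\beta+S_j),\qquad S_j=\gamma\sum_{l=1}^je^{-\tau_l}w_l .$$
Since $\operatorname{Var}S_{k_0}\le\gamma^2T$, Kolmogorov's inequality gives $\max_{j\le k_0}|S_j|\le\beta/2$ with probability at least $3/4$. On this event, $v_j$ for $j\le k_0$ and $e^{\Delta_j}v_j$ for $j<k_0$ all lie in $[\beta,1/2]$. Since $b(u)=u+\beta$ on $[0,1/2]$, induction gives $u_j+\beta=v_j$ for all $j\le k_0$.

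Consider estimating $v_{k_0}$ from the linear observations $a(v_j-\beta)+\sigma\eta_j$, $1\le j\le k_0$. Write $v=\mathbb Ev+Zw$ for a matrix $Z$. The posterior of $w$ is Gaussian with precision $\mathrm{Id}+(a/\sigma)^2Z^\top Z$. By Cauchy–Schwarz, for every $h\ne0$, the posterior variance of $v_{k_0}$ is at least
$$\frac{(Zh)_{k_0}^2}{|h|^2+(a/\sigma)^2|Zh|^2}.$$
Take $h_l=T^{-1/2}$ for $l\le T$ and $h_l=0$ otherwise. Then $|h|\le1$ and
$$(Zh)_j=\gamma T^{-1/2}e^{\tau_j}\sum_{1\le l\le\min\{j,T\}}e^{-\tau_l}.$$
Since $e^{k_0/T}$ is of order $\sqrt T$, we have $(Zh)_{k_0}\ge c$ and $(Zh)_j\le Ce^{(j-k_0)/T}$. Thus $a^2|Zh|^2\le Ca^2T\le C$, and the posterior variance is at least $c$.

Every estimator in the linear model therefore misses $v_{k_0}$ by at least a constant $c'>0$, with probability at least $3/4$. The true and linear models agree with probability at least $3/4$. So every filter misses $au_{k_0}$ by at least $c'a$ with conditional probability at least $1/2$. This proves (C.3).

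Averaging (C.3) over $i$ and applying (C.2) gives the lower bound $ca^2/\log T\ge cq^{2/3}/\log(1/q)$. ∎
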